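# An Area Law for Step-Level Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead Reasoning (Fu et al., 2025) runs a target model on drafted reasoning steps and compares meanings once each target step has ended. We determine how much more can be gained if the verifier also reads steps that are still being written. Our model has an ideal verifier of negligible cost, $M$ parallel slots, and one target run per history of meanings, independent across histories.

In this model, latency is governed by an area: the entropy of a step's meaning given its first $t$ tokens, summed over $t$. Consider long chains of i.i.d. steps with average residual entropy $0<\bar H<\infty$, and token-level speculation whose speedup saturates at $g^*$. The optimal speedup is then $(1+o(1))\,g^*\ln M/\bar H$. No adaptive scheduler does better, and a simple one attains it with calibrated forecasts.

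We also find the price of calling the verifier only $J$ times per step. For fixed $J$, i.i.d. steps of equal length, a fixed number of meanings and no token-level speculation, the worst-case loss is a factor $\Theta((M/\ln M)^{1/J})$. Lookahead Reasoning has $J=1$. On some instances every end-of-step scheduler has speedup $O(\ln M)$, while one more call per step gives $\Theta(M)$.

## 1 Introduction

Reasoning models write long chains of thought one token at a time. Speculative decoding (SD) [2] reduces the latency by guessing tokens and checking them in parallel. Lookahead Reasoning (LR) [1] adds a second level. A draft model proposes whole steps, and the target writes its own step after each drafted prefix. A verifier accepts a draft step if it means the same as the target's.

With step acceptance rate $\alpha$ and relative draft cost $c$, Fu et al. obtain the limiting step-level speedup

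$$\frac{1}{c+(1-c)(1-\alpha)}. \tag{1}$$

They multiply it by the speedup of token-level SD and ask how to divide a parallel budget $M$ between the two levels. Their analysis covers their own schedules. It does not bound what another scheduler could do with the same budget.

Our starting point is that a step, unlike a token, takes time to produce. Its meaning may be evident after a few words, or it may stay open until the last digit. The acceptance rate can be the same in both cases. In the first case, however, a scheduler that reads unfinished steps can abandon wrong branches early. Angelino et al. [3] introduced this kind of rescheduling for Markov chain Monte Carlo. We determine its limits.

The reason behind our result is short. At any moment, $M$ slots can cover about $\ln M$ nats of uncertainty about the true chain. Each step in progress ties up its residual entropy for as long as it runs. The total time should therefore be the area under the residual entropy curves divided by $\ln M$.

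We make three contributions, all in the model of §2.

1. We give a scheduler, Streaming Lookahead, whose latency is bounded in terms of the area under the log-loss of its forecasts. The bound holds on every input and for arbitrary forecasts (Theorem 1).
2. For independent runs, we prove a corresponding lower bound for all schedulers (Theorem 2). For i.i.d. runs, the two bounds determine the optimal speedup with its leading constant (Theorem 4).
3. For i.i.d. runs without token-level SD, we find the exact speedup ceiling at each tree width (Theorem 5). With equal lengths and a fixed number of meanings, we also find the worst-case price of $J$ verifier calls per step, up to a constant factor (Theorem 6).

## 2 Background

**Step-Level Speculation.** Let $\mathcal C$ be a countable set of meanings and let $n$ be the number of steps. A *history* is a sequence $v$ of fewer than $n$ meanings, and its *ancestors* are its proper prefixes.

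Each history has one *run*, the step that the target writes after it. The run has a length $T_v\ge1$, a meaning $C_v$, and observations $Z_{v,0},\dots,Z_{v,T_v}$ from a countable set. The observation $Z_{v,0}$ is free. For $t\geq1$, $Z_{v,t}$ is whatever the system learns from the target, drafter or verifier when token $t$ is emitted. It says whether the run has ended, and the last observation reveals $C_v$.

The *true* histories are $v_1=\emptyset$ and $v_{i+1}=v_iC_{v_i}$. Decoding ends at the time $\tau$ when all $n$ true runs have finished. Autoregressive decoding takes time $N=\sum_iT_{v_i}$, and we write $T_{\max}=\max_iT_{v_i}$. The output is the true sequence of meanings under every schedule.

This formalizes the ideal verifier of [1]: equivalence is judged correctly, and replacing a step by an equivalent one does not affect what follows.

**Token-Level Speculation.** Following [1], we summarize token-level SD by a speed. A run holding $m$ slots emits tokens at rate $g(m)$, where $g$ is nondecreasing, $g(0)=0$ and $g(1)=1$. The formula in [1] gives

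$$g(m)=\max_{1\le k\le m}\frac{1-\alpha_2^k}{(1-\alpha_2)(1-c_2+c_2k)},$$

where $\alpha_2$ and $c_2$ are the token-level acceptance rate and draft cost. This $g$ is bounded. Define

$$G(x)=\int_1^x g(\lfloor s\rfloor)\,\frac{ds}{s}.$$

"Without token-level SD" means $g(m)=1$ for all $m\ge1$. Then $G(x)=\ln x$ and time advances in unit rounds.

**Schedulers.** At time $0$, and whenever a token is emitted, a scheduler assigns integers $m_v\ge0$ with $\sum_vm_v\le M$ to unfinished runs. It may use all observations so far and private randomness. It may start the run at any history, and a run with no slots is paused without losing progress.

Only target runs are charged. Drafting delays can be represented through the observations (§4). When runs are random, $\mathrm{OPT}(M)$ is the infimum of $\mathbb E\tau$ over schedulers that know their distributions.

## 3 Method

This section describes the scheduler, states the area law, and then treats constraints on tree width, verifier calls and memory. All proofs are in Appendix A.

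### 3.1 Streaming Lookahead: Scheduling by Forecast

After $t<T_v$ tokens, a *forecast* $q_{v,t}$ assigns nonnegative masses, of total at most $1$, to the meanings. For example, the draft model could complete the target's partial step several times, and the verifier could group the completions. For a finished run, the forecast is the point mass at $C_v$.

The *weight* $Q(v)$ is the product, over the ancestors $u$ of $v$, of the mass that the current forecast at $u$ gives to the next meaning in $v$. The *rank* $r(v)$ is one plus the number of unfinished ancestors of $v$.

> **Algorithm 1: Streaming Lookahead**, with integers $D\ge1$ and $B\ge2$.
>
> Repeat until the true runs have finished:
>
> 1. **Allocate.** Give $\lfloor BQ(v)\rfloor$ slots to each unfinished $v$ with $r(v)\le D$. Pause all other runs.
> 2. **Generate.** Wait for the next token.
> 3. **Update.** Revise the forecasts of the runs that emitted a token.

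Forecasts affect only the schedule. A step is still accepted on the basis of a finished target run.

### 3.2 Theoretical Speedup Analysis

**Notation.** The loss on true step $i$ after $t$ tokens is $\ell_{i,t}=-\ln q_{v_i,t}(C_{v_i})\in[0,\infty]$. The *area* and the *capped area* are

$$A=\sum_{i=1}^n\sum_{t=0}^{T_{v_i}-1}\ell_{i,t},\qquad A_\lambda=\sum_{i=1}^n\sum_{t=0}^{T_{v_i}-1}\min(\ell_{i,t},\lambda).$$

**Theorem 1 (Arbitrary forecasts).** *Algorithm 1 uses at most $DB$ slots. For every collection of runs and forecasts,*

$$\tau\le\frac{A_{\ln B}}{G(B)}+\frac ND+T_{\max}.$$

Now let the runs be random, and let $\pi_{v,t}$ be the law of $C_v$ given $Z_{v,0},\dots,Z_{v,t}$. From here on, forecasts are *calibrated*: $q_{v,t}=\pi_{v,t}$. The areas then depend on the runs alone, and not on the schedule.

**Theorem 2 (Lower bound).** *Suppose that runs at different histories are independent, with arbitrary and possibly different laws. For every $\lambda>0$,*

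$$\mathrm{OPT}(M)\ge\frac{\mathbb EA_\lambda}{G(M)+\lambda g(M)}.$$

*If each run has at most $K$ possible meanings, where $K\ge2$, then also*

$$\mathrm{OPT}(M)\ge\frac{\mathbb EA}{G(M)+g(M)\ln K}.$$

These bounds already describe the optimum at finite $n$ and $M$.

**Corollary 3.** *Assume independent runs, no token-level SD, and $M\ge2$. Then*

$$\mathrm{OPT}(M^2)\le\mathbb E\Big[\frac{A_{\ln M}}{\ln M}+\frac NM+T_{\max}\Big]\le4\,\mathrm{OPT}(M).$$

*Suppose also that $\mathbb EN/\mathrm{OPT}(M)\le M^{1-\varepsilon}$, where $0<\varepsilon\le1$ and $M^\varepsilon\ge2$. Then Algorithm 1, with suitable parameters and $M$ slots, is within a factor $4+2/\varepsilon$ of optimal.*

For i.i.d. runs, we always assume $\mathbb ET<\infty$. Let $H$ denote entropy in nats. Define the optimal speedup and the average residual entropy by

$$S(M)=\limsup_{n\to\infty}\frac{\mathbb EN}{\mathrm{OPT}(M)},\qquad \bar H=\frac{\mathbb E\sum_{t<T}H(\pi_t)}{\mathbb ET}.$$

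All our bounds also hold with the lower limit.

**Theorem 4 (Area law).** *Let the runs be i.i.d. with a fixed law and $0<\bar H<\infty$. Let $M\to\infty$.*

*(a) If $g(M)\ln G(M)=o(G(M))$, then*

$$S(M)=(1+o(1))\,\frac{G(M)}{\bar H}.$$

*In particular, if $g^*=\sup_m g(m)$ is finite, then $S(M)=(1+o(1))\,g^*\ln M/\bar H$.*

*(b) Without token-level SD, and for a run law of finite support, $S(M)=\ln M/\bar H+O(1)$. The constant depends on the law.*

For the $g$ of [1], the two levels thus multiply to first order even at the optimum. The step-level factor is $\ln M/\bar H$, which the acceptance rate does not determine.

### 3.3 Optimal Strategies under Width, Verifier and Memory Constraints

**Limited Tree Width.** A scheduler has *width $W$* if it keeps, at each moment, a list of at most $W$ meanings for every unfinished run $u$. Every running descendant of $u$ must continue $u$ with a listed meaning. Lists may change over time.

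Let $\alpha_W(\pi)$ be the mass of the $W$ likeliest meanings under $\pi$. The time-averaged acceptance rate is

$$\bar\alpha_W=\frac{\mathbb E\sum_{t<T}\alpha_W(\pi_t)}{\mathbb ET}.$$

**Theorem 5 (Ceiling at fixed width).** *For i.i.d. runs without token-level SD, the supremum of the speedup over all budgets and all width-$W$ schedulers is exactly $1/(1-\bar\alpha_W)$. For $W=1$ and $M$ slots, a speedup of at least $1/(1-\bar\alpha_1+1/M)$ is attainable.*

**Limited Verifier Calls.** Reading every token may be too expensive. Suppose that all runs have the same known length $T$, and that the scheduler sees new observations only when it calls the verifier on a run. Such a *look* reveals that run's observations so far. A run counts as finished only after a look at its end.

Let $S_J(M)$ be the optimal speedup with at most $J$ looks per run, at adaptively chosen times. End-of-step verification, with any tree and any schedule, is the case $J=1$.

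**Theorem 6 (Price of $J$ looks).** *Fix $J\ge1$ and $K\ge2$, and assume no token-level SD. As $M\to\infty$,*

$$\sup\frac{S(M)}{S_J(M)}=\Theta\left(\Big(\frac{M}{\ln M}\Big)^{1/J}\right),$$

*where the supremum is over all $T$ and all laws of i.i.d. runs of length $T$ with at most $K$ meanings. The constants depend only on $J$ and $K$.*

*Moreover, for every large $M$ there is such a law with two meanings for which*

$$S_J(M)=O\big(M^{1-1/J}(\ln M)^{1/J}\big)\qquad\text{and}\qquad S_{J+1}(M)=\Theta(M).$$

Under these assumptions, streaming improves the best end-of-step scheduler by at most a factor of order $M/\ln M$, and this order is attained.

**Limited Memory.** Algorithm 1 may accumulate many paused runs, each with a cache. Suppose instead that a run which loses all its slots is *evicted*. Its observations are remembered, but on readmission it must regenerate the same tokens before producing new ones.

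**Proposition 7.** *For independent runs, calibrated forecasts and $D\ge2$, a variant of Algorithm 1 uses at most $BD^2$ slots, keeps no paused runs, and satisfies*

$$\mathbb E\tau\le\mathbb E\Big[\frac{A_{\ln B}}{G(B)}+\frac ND+\frac N{D-1}+T_{\max}\Big].$$

*Consequently, Theorem 4(a) also holds with eviction.*

## 4 Examples

**The Formula of Fu et al.** Let the meaning be uniform over $K$ values, and let $cT$ be an integer. At token $cT$ a draft arrives. It is correct with probability $\alpha$ and otherwise uniform over the wrong meanings. Nothing else is observed before token $T$.

For fixed $W$, we have $\bar\alpha_W\to(1-c)\alpha$ as $K\to\infty$. The ceiling in Theorem 5 therefore tends to (1). So the asynchronous schedule of [1] is optimal at fixed width for the information that it uses.

**Equal Acceptance Rates, Different Optima.** Let the meaning be a fair bit, with no initial information and no token-level SD. Every draft made before the run starts has acceptance rate $1/2$. Theorems 4 and 5 give the following values.

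| How the meaning is revealed | $\bar H/\ln2$ | Ceiling for $W=1$ | $\lim_M S(M)/\log_2M$ |
|---|---|---|---|
| At the last token | $1$ | $2$ | $1$ |
| At a uniformly random token | $\frac{T+1}{2T}$ | $\frac{4T}{T+1}$ | $\frac{2T}{T+1}$ |
| By independent hints, one per token, each correct with probability $3/4$ | $\le7.5/T$ | $\ge T/3.75$ | $\ge T/7.5$ |

For the last row, let $p_t$ be the posterior probability of meaning $1$. Direct summation gives $\mathbb E\,2\sqrt{p_t(1-p_t)}=(\sqrt3/2)^t$ for $t<T$. This bounds both the expected entropy in bits and twice the error probability, and its sum over $t$ is below $7.5$.

At $T=M=64$, a single streaming chain therefore has speedup above $13$ on this instance. Every end-of-step scheduler, with any tree, has speedup at most $\log_2(2M)=7$ by Theorem 2.

## 5 Related Work

**Limits of Speculative Decoding.** Pankratov and Alistarh [4] show that deterministic token trees of size $M$ yield $(1+o(1))\ln M/\mu$ tokens per call. Here $\mu$ is the mean entropy of i.i.d. next-token distributions, under moment and non-arithmetic conditions. Pan [5] proves a cross-entropy rate for dependent text and a second-order term for memoryless text. Draft trees are related to Tunstall codes [6] in [5, 7].

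The rates in [4, 5] correspond to runs of length one, where no run is ever partly observed. We claim no new rate for that case. Theorem 4 shows that, for longer runs, the entropy must be replaced by its time average, which can be arbitrarily smaller.

**Step-Level and Agent Speculation.** Work after [1] develops other semantic verifiers [8, 9, 10]. Latency analyses for speculative agents [11, 12] check a guess when the slow call returns. We know of no earlier optimal speedup bound for calls whose outcome is revealed gradually, or of a trade-off like Theorem 6.

**Prefetching and Scheduling.** Brockwell [13] and Strid [14] evaluate future branches of a Metropolis–Hastings chain speculatively. The closest earlier algorithm is the predictive prefetching of Angelino et al. [3]. It refines predictions during each evaluation, multiplies them along paths, and pauses and resumes work. Algorithm 1 takes these ideas from [3] and changes the allocation rule. Their experiments show near-linear speedup during burn-in and logarithmic speedup afterwards.

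Our proofs also use standard tools. The case split in Theorem 1 follows Graham's analysis of list scheduling [15], and identity (2) below is a form of Little's law [16]. Lemma 2 is a source-coding bound. Geometric grids of looks are familiar from batched experiments [17].

## 6 Limitation and Conclusion

In our model, the optimal speedup of step-level speculation depends on how long the meaning of each step stays uncertain. The area law gives this dependence exactly to first order. It also suggests a training objective for drafters and verifiers: log-loss on the final meaning, summed over all prefixes of the step.

We have not measured $\bar H$ on real models, and we do not charge for computing forecasts. Token-level SD enters only through a deterministic speed. The lower bounds assume independent runs and one run per history. They do not cover methods that draw several target samples at a history or that rejection-sample meanings. Finally, when the optimal speedup is $M^{1-o(1)}$, Corollary 3 does not determine it up to a constant at the same budget.

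## Appendix A: Detailed Speedup Analysis

Let $t_i(s)$ be the number of tokens that true run $i$ has emitted by time $s$. The integral of a run's speed over the production of one token is $1$. Hence, for any scheduler with $\tau<\infty$ and any numbers $w_{i,t}\ge0$,

$$\sum_{i}\sum_{t<T_{v_i}}w_{i,t}=\int_0^\tau\sum_{i:\,v_i\text{ running at }s}g(m_{v_i}(s))\,w_{i,t_i(s)}\,ds. \tag{2}$$

If all runs are i.i.d., then so are the true runs, because $v_i$ depends only on runs at shorter histories. In that case $\mathbb EN=n\,\mathbb ET$, $\mathbb EA=\bar H\,\mathbb EN$ and $\mathbb ET_{\max}=o(n)$.

Lemmas 1 and 2, used below, are proved in §A.4.

### A.1 Performance of Streaming Lookahead

**Proof of Theorem 1.** Among unfinished histories of a given rank, none is an ancestor of another. Each forecast has total mass at most $1$, so their weights sum to at most $1$. Each rank therefore uses at most $B$ slots, for a total of at most $DB$.

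Put $\lambda=\ln B$ and fix a moment before $\tau$. List the unfinished true runs as $u_1,\dots,u_k$, in order, with current losses $\ell_1,\dots,\ell_k$. Let $y_j=\sum_{i<j}\ell_i$. Then $u_j$ has rank $j$ and weight $e^{-y_j}$, so it runs exactly when $j\le D$ and $y_j\le\lambda$.

In particular, $u_1$ always runs, which gives $\tau<\infty$. The running true runs are $u_1,\dots,u_j$ for some $j\ge1$.

*Case 1: $j=k$.* Every unfinished true run has speed at least $1$, including the one that finishes last. Such moments have total duration at most $T_{\max}$.

*Case 2: $j=D$.* True tokens are produced at rate at least $D$. Such moments have total duration at most $N/D$.

*Case 3: $j<\min(k,D)$.* Then $y_{j+1}>\lambda$, so the sets $[y_i,y_{i+1})\cap[0,\lambda]$ with $i\le j$ cover $[0,\lambda]$. The $i$-th set has length at most $\min(\ell_i,\lambda)$. Since $g$ is nondecreasing,

$$\sum_{i\le j}g(\lfloor Be^{-y_i}\rfloor)\min(\ell_i,\lambda)\ge\int_0^\lambda g(\lfloor Be^{-y}\rfloor)\,dy=G(B).$$

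By (2), such moments have total duration at most $A_\lambda/G(B)$. ∎

### A.2 The Lower Bound and the Area Law

**Proof of Theorem 2.** Take any scheduler with $\mathbb E\tau<\infty$. Fix a time $s$ and condition on the scheduler's information $\mathcal F_s$. This determines the allocation and whether $\tau>s$. By Lemma 1, the meanings are conditionally independent, with their current posteriors $\pi_v$. Write $\ell_v=-\ln\pi_v(C_v)$.

For $1\le m\le M$, let $U_m=\{v:m_v\ge m\}$ and $\Delta_m=g(m)-g(m-1)\ge0$. Then $|U_m|\le M/m$. With $w_{i,t}=\min(\ell_{i,t},\lambda)$, the integrand in (2) equals

$$\sum_{m=1}^M\Delta_m\sum_{v\in U_m,\ v\text{ true}}\min(\ell_v,\lambda).$$

By Lemma 2(a), its conditional expectation is at most

$$\sum_{m=1}^M\Delta_m\Big(\ln\frac Mm+\lambda\Big)=\int_1^M\sum_{m\le x}\Delta_m\,\frac{dx}{x}+\lambda g(M)=G(M)+\lambda g(M).$$

Multiply by $\mathbf 1\{\tau>s\}$, take expectations, and integrate over $s$. Tonelli's theorem gives $\mathbb EA_\lambda\le(G(M)+\lambda g(M))\,\mathbb E\tau$.

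The second bound follows in the same way from $w_{i,t}=\ell_{i,t}$ and Lemma 2(b). ∎

**Proof of Corollary 3.** Theorem 1 with $D=B=M$ gives the first inequality. Every scheduler has $\tau\ge N/M$ and $\tau\ge T_{\max}$. Theorem 2 gives $\mathbb EA_{\ln M}\le2\ln M\cdot\mathrm{OPT}(M)$. Together these give the second inequality.

For the last claim, take $B=\lfloor M^\varepsilon\rfloor\ge M^{\varepsilon/2}$ and $D=\lfloor M^{1-\varepsilon}\rfloor\ge M^{1-\varepsilon}/2$. Theorem 2 with $\lambda=\ln B$ bounds the expectation of the first term in Theorem 1 by $(1+2/\varepsilon)\,\mathrm{OPT}(M)$. The other two terms have expectations at most $2\,\mathrm{OPT}(M)$ and $\mathrm{OPT}(M)$. ∎

**Proof of Theorem 4(a).** Since $G(M)\ge\ln M$, the hypothesis implies $g(M)=o(G(M))$. Let $\bar H_\lambda=\mathbb EA_\lambda/\mathbb EN$. This does not depend on $n$, and it increases to $\bar H$ as $\lambda\to\infty$. Theorem 2 gives

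$$S(M)\le\frac{G(M)+\lambda g(M)}{\bar H_\lambda}.$$

Let $M\to\infty$ and then $\lambda\to\infty$ to obtain the upper bound on $S$.

For the other direction, note that

$$\ln G(M+1)-\ln G(M)\le\frac{g(M)}{M\,G(M)}=o(1/M),$$

so $G(M)=M^{o(1)}$. Take $D=\lceil G(M)^2\rceil$ and $B=\lfloor M/D\rfloor$. For large $M$ we have $B\ge2$ and

$$G(M)-G(B)\le g(M)\ln(2D)=o(G(M)).$$

Theorem 1 now gives $1/S(M)\le\bar H/G(B)+1/D=(1+o(1))\,\bar H/G(M)$.

If $g$ is bounded, then $G(M)\sim g^*\ln M$ and the hypothesis holds. ∎

**Proof of Theorem 4(b).** The number $K$ of possible meanings is finite, and Theorem 2 gives $S(M)\le\ln(KM)/\bar H$. It remains to give a scheduler.

Call a run *open* if its current posterior is not a point mass. Only finitely many posteriors occur. So there is $\eta\in(0,1/2]$ such that every mass of every open posterior is at most $1-\eta$. Let $M>1/\eta$ and $\theta=1/(\eta M)$. In a first phase, give one slot to every open run of weight at least $\theta$.

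*Step 1: the budget suffices.* Consider an open history of weight $Q\ge\theta$. We claim that its subtree receives at most

$$f(Q)=\frac{Q/\theta-1+\eta}{\eta}$$

slots. Its nearest open descendants have total weight at most $Q$, and each has weight at most $(1-\eta)Q$. We use induction from the leaves, according to how many of them have weight at least $\theta$.

- If none does, the count is $1\le f(Q)$.
- If one does, the count is at most $1+f((1-\eta)Q)=f(Q)+1-Q/\theta\le f(Q)$.
- If two or more do, the count is at most $1+(Q/\theta-2(1-\eta))/\eta\le f(Q)$, because $\eta\le1/2$.

The first open true run has weight $1$, and all open runs of positive weight lie in its subtree. The total is therefore at most $f(1)\le M$.

*Step 2: the running time.* True runs that are not open have zero loss. So in each round, either all open true runs advance, or the true runs that advance have total loss above $\ln(\eta M)$. After at most $T_{\max}+A/\ln(\eta M)$ rounds, no true run is open and the true path is known.

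In a second phase, run up to $M$ unfinished true runs per round. This takes at most $N/M+T_{\max}$ rounds. Thus $1/S(M)\le\bar H/\ln(\eta M)+1/M$, which gives $S(M)\ge\ln(\eta M)/\bar H-o(1)$. ∎

### A.3 Strategies under Constraints

**Proof of Theorem 5.** Say that a run *misses* if its meaning is outside its current list. Among the running true runs, only the deepest can miss.

By Lemma 1, given $\mathcal F_s$, a run $v$ misses with probability at least $1-\alpha_W(\pi_v)$, independently of whether it is true. Therefore

$$\mathbb E\Big[\sum_{v\text{ running and true}}(1-\alpha_W(\pi_v))\ \Big|\ \mathcal F_s\Big]\le1.$$

Identity (2) gives $(1-\bar\alpha_W)\,\mathbb EN\le\mathbb E\tau$.

Conversely, list the $W$ likeliest meanings of each run, with a fixed rule for ties. Run every unfinished history of rank at most $D$ that follows the lists of its unfinished ancestors and the meanings of its finished ancestors. This needs at most $\sum_{r=0}^{D-1}W^r$ slots.

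In every round, a running true run misses, or $D$ true runs advance, or all unfinished true runs advance. The expected number of true tokens produced during a miss is $(1-\bar\alpha_W)\,\mathbb EN$. Hence

$$\mathbb E\tau\le(1-\bar\alpha_W+1/D)\,\mathbb EN+\mathbb ET_{\max}.$$

Let $n\to\infty$ and then $D\to\infty$. For $W=1$, take $D=M$. ∎

**Proof of Theorem 6.** Throughout, $M$ is large and constants may depend on $J$ and $K$.

*Step 1: $J$ looks never lose more.* Let $h_t=\mathbb EH(\pi_t)$. This sequence is nonincreasing and at most $\ln K$. Put

$$a=\max\Big(\frac{\bar H}{\ln K},\frac{\ln M}{M}\Big)\le1,\qquad\beta=a^{-1/J}.$$

Theorem 2 and the bound $S(M)\le M$ give $S(M)=O(\ln M/a)$. Monotonicity gives $h_t\le aT\ln K/(t+1)$ for $t<T$.

Look after $t_j=\lfloor aT\beta^j\rfloor$ tokens for $j=1,\dots,J$, so that $t_J=T$. Between looks, keep the last posterior as the forecast. The expected area of a run before the first look is at most $t_1\ln K\le aT\beta\ln K$. Between looks $j$ and $j+1$ it is

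$$(t_{j+1}-t_j)\,h_{t_j}\le aT\beta^{j+1}\cdot\frac{aT\ln K}{aT\beta^j}=aT\beta\ln K.$$

Apply Theorem 1 to these forecasts, with $B=\lfloor M^{1/(2J)}\rfloor$ and $D=\lfloor M^{1-1/(2J)}\rfloor$. Since $a\beta=a^{1-1/J}\ge M^{-1+1/J}$,

$$\frac1{S_J(M)}\le\frac{Ja\beta\ln K}{\ln B}+\frac1D=O\Big(\frac{a\beta}{\ln M}\Big).$$

Thus $S(M)/S_J(M)=O(\beta)=O((M/\ln M)^{1/J})$.

*Step 2: the instance.* Now let $\beta=\lfloor(M/\ln M)^{1/J}\rfloor$ and $T=\beta^J$, so that $T=\Theta(M/\ln M)$. Split $\{0,\dots,T-1\}$ into the blocks $I_0=\{0\}$ and $I_j=\{\beta^{j-1},\dots,\beta^j-1\}$ for $1\le j\le J$. Set

$$\epsilon_t=\frac{\beta^{-j}}{\ln M}\quad(t\in I_j,\ j\ge1),\qquad\epsilon_T=0.$$

Let $C$ be a fair bit, let $Z_0$ be blank, and let $Z_T=C$. For $t=T-1,\dots,1$, obtain $Z_t$ by flipping $Z_{t+1}$ independently with probability $(\epsilon_t-\epsilon_{t+1})/(1-2\epsilon_{t+1})$.

Then $\Pr(Z_t\ne C)=\epsilon_t$. By the Markov property and symmetry, $\pi_t$ puts mass $1-\epsilon_t$ on $Z_t$. For $t\in I_j$ with $j\ge1$, this gives

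$$H(\pi_t)\ge\epsilon_t\ln\frac1{\epsilon_t}\ge\beta^{-j}\,\frac{\ln\beta}{\ln M}\ge\frac{\beta^{-j}}{2J}. \tag{3}$$

The final bound also holds for $j=0$, where the entropy is $\ln2$.

*Step 3: $J$ looks are slow.* A finished run has used one look at time $T$. So some block $I_j$ with $1\le j\le J$ contains none of its looks.

While the run's token count is in that block, its latest information comes from an earlier block. By (3), its entropy as seen by the scheduler is then at least $\beta^{-(j-1)}/(2J)$. The block has $\beta^{j-1}(\beta-1)$ elements. These entropies therefore sum to at least $(\beta-1)/(2J)$ over the tokens of each true run, whatever the look times.

By Lemmas 1 and 2(b), in each round the entropies of the running true runs have conditional expected sum at most $\ln(2M)$. Identity (2) gives

$$\mathbb E\tau\ge\frac{n(\beta-1)}{2J\ln(2M)}.$$

Hence $S_J(M)=O(T\ln M/\beta)=O(M/\beta)$.

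*Step 4: $J+1$ looks give linear speedup.* Look after $1,\beta,\dots,\beta^J$ tokens. In each round, walk down from the empty history by the following rules.

- At a finished run, follow its meaning.
- At a started but unfinished run, give it one slot and follow its most recently observed bit.
- At an unstarted run, give one slot to every history in the first $d=\lfloor\log_2M\rfloor-1$ levels of its subtree, and stop.

Also stop at depth $n$, or once the second rule has been used $\lfloor M/2\rfloor$ times. This uses at most $M$ slots. The set of started histories stays closed under taking ancestors, so all runs selected by the third rule are new.

Every round is of at least one of four kinds:

1. A running true run has a most recently observed bit that differs from its meaning.
2. At least $\lfloor M/2\rfloor$ true runs advance.
3. Exactly $d$ true runs start.
4. All unfinished true runs advance.

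Indeed, if the first does not hold, the walk stays on the true path. Each way of stopping then gives one of the other three.

Charge each round of the first kind to the token produced by that true run. The expected number of such rounds is at most

$$n\sum_{j=1}^J|I_j|\,\frac{\beta^{-j}}{\ln M}\le\frac{nJ}{\ln M}.$$

The other kinds occur at most $nT/\lfloor M/2\rfloor$, $n/d$ and $T$ times, respectively. Thus $\mathbb E\tau=O(n/\ln M)+T$, and $S_{J+1}(M)=\Omega(T\ln M)=\Omega(M)$.

Since $S_{J+1}(M)\le S(M)\le M$, Steps 3 and 4 prove the second claim and the lower bound in the first. ∎

**Proof of Proposition 7.** Admit a run when Algorithm 1 would give it a slot. Keep it until it finishes or its weight falls below $1/(BD)$, and in the latter case evict it.

Give each kept run $\max(1,\lfloor BQ(v)\rfloor)$ slots, which is at most $BD\,Q(v)$. Ranks never increase, so all kept runs have rank at most $D$. They therefore use at most $BD^2$ slots.

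At moments when no true run is regenerating, the true runs selected by Algorithm 1 produce new tokens at the same speeds as before. The proof of Theorem 1 bounds the total duration of these moments. Each eviction of a true run $v$ adds at most $T_v$ regeneration time.

To bound the evictions, define for $k\ge0$

$$e_k(v)=\mathbb E\big[T_v\,\mathbf 1\{v\text{ is true and is evicted at least }k\text{ times}\}\big].$$

By Lemma 1, at any decision the history $v$ is true with conditional probability $Q(v)$, independently of $T_v$. This probability is below $1/(BD)$ at an eviction and at least $1/B$ at an admission. Let $F_k$ be the event that $v$ is admitted at least $k$ times. For $k\ge1$,

$$e_k(v)\le\frac{\mathbb E[T_v\mathbf 1_{F_k}]}{BD}\le\frac{\mathbb E[T_v\mathbf 1_{F_k}\mathbf 1\{v\text{ true}\}]}{D}\le\frac{e_{k-1}(v)}D.$$

Since $\sum_ve_0(v)=\mathbb EN$, the expected regeneration time is at most $\sum_v\sum_{k\ge1}e_k(v)\le\mathbb EN/(D-1)$.

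For the last claim, repeat the proof of Theorem 4(a) with $B=\lfloor M/D^2\rfloor$. The proof of Theorem 2 is unchanged, except that regenerating runs are omitted from the integrand in (2). ∎

### A.4 Lemmas

**Lemma 1.** *Suppose that the runs are independent. Condition on the scheduler's information at a fixed time, or at a fixed decision. Then the runs remain independent, and each has its original law conditioned on its own revealed observations. This also holds with limited looks and with eviction.*

*Proof.* First condition on the private randomness and on all $Z_{v,0}$. The runs remain independent, and the scheduler becomes deterministic.

It has made finitely many decisions and received finitely many further observations. Fix a possible transcript, and let $z_v$ be the observations of run $v$ in it. By induction over the decisions, this transcript occurs if and only if every run $v$ begins with $z_v$. With limited looks, lengths are fixed, so unread tokens reveal nothing. Regenerated tokens also reveal nothing new.

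The transcript is thus an intersection of events that each concern one run. Conditioning a product measure on such an intersection gives the product of the conditioned measures. ∎

Whether $v$ is true depends only on the runs of its ancestors. It is therefore conditionally independent of the run at $v$.

**Lemma 2.** *Let the meanings $C_v$ be independent with laws $\pi_v$, and put $\ell_v=-\ln\pi_v(C_v)$. Let $U$ be any set of $k\ge1$ histories.*

*(a) For every $\lambda>0$,*

$$\mathbb E\sum_{v\in U,\ v\text{ true}}\min(\ell_v,\lambda)\le\ln k+\lambda.$$

*(b) If each $\pi_v$ is supported on at most $K$ meanings, then*

$$\mathbb E\sum_{v\in U,\ v\text{ true}}\ell_v=\mathbb E\sum_{v\in U,\ v\text{ true}}H(\pi_v)\le\ln(Kk).$$

*Proof.* For $v\in U$, let $R(v)$ be the product, over the ancestors $u$ of $v$ that lie in $U$, of the $\pi_u$-mass of the next meaning in $v$. Then $\Pr(v\text{ true})\le R(v)\le1$. A shortest member of $U$ has $R(v)=1$. Members with $R(v)=0$ are almost surely not true, and we omit them from the sums below.

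Let $X$ be the sum of $\ell_v$ over the true members of $U$. Let $Y$ be the same sum without the deepest true member. If there is no true member, then $X=Y=0$. Otherwise, if $w$ is the deepest one,

$$e^Y=\frac1{R(w)},\qquad e^X=\frac1{R(w)\,\pi_w(C_w)}.$$

For (a), it follows that

$$e^Y-1\le\sum_{v\in U}\mathbf 1\{v\text{ true}\}\Big(\frac1{R(v)}-1\Big).$$

Each term has expectation at most $1$, and the term of a shortest member is zero. So $\mathbb Ee^Y\le k$, and Jensen's inequality gives $\mathbb EY\le\ln k$. The capped sum is at most $Y+\lambda$, which proves (a).

For (b), in the same way,

$$e^X-1\le\sum_{v\in U}\mathbf 1\{v\text{ true}\}\Big(\frac1{R(v)\,\pi_v(C_v)}-1\Big).$$

The meaning $C_v$ is independent of whether $v$ is true, and $\mathbb E[1/\pi_v(C_v)]\le K$. So each term has expectation at most $K$, and the term of a shortest member has expectation at most $K-1$. Hence $\mathbb Ee^X\le Kk$ and $\mathbb EX\le\ln(Kk)$. The equality in (b) follows from the same independence and $\mathbb E\ell_v=H(\pi_v)$. ∎
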